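\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Exact Constraints in Graph Mechanics Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Mechanics Networks (GMNs) keep the lengths of sticks and hinges exact by predicting rotations instead of positions. We ask how many such layers it takes to turn a stick correctly, when the module that predicts the forces is arbitrarily powerful. The answer is governed by $D$, the dimension of the phase space of the whole system modulo Euclidean motions. For $3\le L<D$, the least mean squared error of an $L$-layer model with Lipschitz constant $\Lambda$ is $O(\Lambda^{-L})$ for every Lipschitz dynamics, and this order is attained. Uniform approximation of all dynamics is possible if and only if $L\ge D$. The hard cases include the Coulomb force law. For a stick among $p$ isolated particles of like charge, at any time horizon, there is a compact set of initial states on which the least error is $\Theta(\Lambda^{-L})$ for all $3\le L\le p$. On this set, every GMN with at most $p$ layers is somewhere wrong by at least $80^\circ$, whatever its width.
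\end{abstract}

\section{Introduction}

Many physical systems move under geometric constraints, and a learned simulator should respect them. A basic example is a collection of charged particles, some of which are joined by rigid sticks. \citet{huang2022} introduced Graph Mechanics Networks (GMNs) for such systems. Each layer predicts forces, converts them into an angular velocity, and rotates each stick by a fixed forward kinematics. The lengths are then correct for every value of the weights.

The expressivity of this design depends on two components. The first is the equivariant function that produces the messages, whose universality \citet{huang2022} study. The second is the forward kinematics, which looks harmless. One rotation takes a stick to any direction. There is also no obstruction from homotopy classes, since the true trajectory deforms the initial direction into the final one. However, the rotations must be chosen continuously for all initial states at once. This raises a question that, to our knowledge, has not been asked: \emph{how many layers does it take to turn a stick, and what is lost with fewer?}

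In this paper we answer both parts. Consider $p$ isolated particles, $s$ sticks and $h$ hinges, and put
\begin{equation}\label{eq:D}
D=6p+10s+14h-6 .
\end{equation}
\textbf{I. Each layer buys one order of accuracy.} A shallow model has to make large errors somewhere, and it can confine them to a small set only by being steep. For $3\le L<D$, the resulting mean squared error is of order $\Lambda^{-L}$ in the worst case, where $\Lambda$ is the Lipschitz constant of the prediction (Theorems~\ref{th:upper} and~\ref{th:lower}).
\textbf{II. Universality begins exactly at depth $D$} (Corollary~\ref{cor:depth}). Thus adding one isolated particle, attached to nothing, raises the depth needed for a stick by six.
\textbf{III. Coulomb dynamics is already hard.} It has error of order exactly $\Lambda^{-L}$ for $3\le L\le p$ (Theorem~\ref{th:coulomb}). A lower bound of the same kind holds for every other continuous forward kinematics with Euclidean coordinates (Corollary~\ref{cor:any}).

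\section{Related Work}

Equivariant networks such as EGNN \citep{satorras2021} update positions additively. Universality results for equivariant models with unconstrained outputs include those of \citet{villar2021} and, for positions with velocities, \citet{hordan2024}. We grant the force module this full power and study the kinematic layers that follow it.

Topology is known to restrict representations of rotations \citep{dehaan2018,zhou2019,bregier2021}. \citet{kratsios2022} show that models which read out through a single chart approximate only null-homotopic maps. Stacks of geodesic updates appear in Riemannian residual networks \citep{katsman2023}. The closest work in learning theory is that of \citet{elamvazhuthi2026}. They prove $L^2$ approximation results for a final exponential map and for projected neural ODEs, and they give obstructions to uniform approximation for targets in the wrong homotopy class. Such obstructions do not apply to the endpoint of a trajectory. Our bounds concern targets in the right class, and they determine how the error depends on a finite depth.

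The closest mathematical work is older. \citet{calder1980} and \citet{siegel1984} bound the lengths of the tracks of homotopies in terms of the dimension of the domain. \citet{phillips1994} shows that null-homotopic maps from a $d$-manifold to $U(n)$ can require at least about $d/n^2$ exponential factors. The use of loop spaces in such questions comes from this line of work, and Step~1 of Lemma~\ref{lem:slit} is in substance a bound of the first kind. Lower bounds on length do not bound the depth of a GMN, because one layer may rotate by any angle. We also use the loop space homology of \citet{bott1953}, configuration spaces studied for billiards by \citet{farber2002}, and the retraction onto a dual skeleton familiar from Sobolev maps \citep{bethuel1991,hang2003}. Our contributions are the sharp error rate, the exact depth for GMN, and the realization of the obstruction by Coulomb forces.

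\section{The Depth of Forward Kinematics}

Fix a system $(p,s,h)$ with $s+h\ge1$, with labelled particles and fixed lengths and features. A \emph{state} consists of positions and velocities that satisfy the length constraints and their time derivatives. Let $X$ be the manifold of states modulo translation. Placing the centroid at the origin gives $X$ a Euclidean distance and a volume. A state has \emph{full rank} if its centred positions and its velocities together span $\R^3$, as in Theorem~1 of \citet{huang2022}. The group $O(3)$ acts freely on these states. Particles, sticks and hinges have $3$, $5$ and $7$ degrees of freedom, so the quotient has the dimension $D\ge4$ of Eq.~\ref{eq:D}.

Fix a stick, or one arm of a hinge, and let $u(x)\in S^2$ be its direction in the state $x$. Let $U$ be an invariant open set of full-rank states. A \emph{motion} is a continuous family of equivariant maps $F_t:U\to S^2$, $t\in[0,1]$, with $F_0=u$. Any equivariant dynamics gives a motion, by following the direction up to the time horizon. The prediction target is $F=F_1$.

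\subsection{What the Kinematic Layers Compute}

Starting from $u^0=u$, layer $l$ of a GMN performs
\begin{equation}\label{eq:gmn}
\dot\theta^{l}=\psi^{l}\,\dot\theta^{l-1}+\ddot\theta^{l},\qquad u^{l}=\rot(\dot\theta^{l})\,u^{l-1}.
\end{equation}
Here $\psi^l$ is a learned scalar, and $\rot(\omega)$ is the rotation about $\omega$ through the angle $\|\omega\|$. The angular acceleration $\ddot\theta^l$ is the cross product of $u^{l-1}$ with a vector built from the learned forces. The initial angular velocity is the one determined by the state, $\dot\theta^0=u\times\dot u$. By induction, $\dot\theta^l$ is perpendicular to $u^{l-1}$ and to $u^l$. So each layer moves the direction along a great circle, through an arbitrary angle.

Let $R^l$ be the product of the first $l$ rotations and put $\omega^l=(R^{l-1})^{-1}\dot\theta^l$. Then $R^l=R^{l-1}\rot(\omega^l)$, and the output is
\begin{equation}\label{eq:pred}
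\hat u(x)=\rot(\omega^1(x))\cdots\rot(\omega^L(x))\,u(x),\qquad \omega^l(x)\perp u(x).
\end{equation}
A \emph{depth-$L$ predictor} is any map of this form whose \emph{controls} $\omega^l$ are continuous and equivariant as axial vectors. Every $L$-layer GMN with continuous messages gives one.

Conversely, every such predictor arises if the forces may be arbitrary continuous equivariant functions of the input state. Set $\psi^l$ and the Cartesian acceleration to zero, and apply the force $\dot\theta^l\times r$ to each rotating particle with arm $r$. The torque formulas of GMN then return $\ddot\theta^l=\dot\theta^l$.

For a compact invariant set $K\subset U$, define
\begin{equation}\label{eq:err}
\Err_L(\Lambda)=\inf\Big\{\int_K\angle\big(\hat u(x),F(x)\big)^2\,dx\ :\ \hat u\text{ is a $\Lambda$-Lipschitz depth-$L$ predictor on }K\Big\}.
\end{equation}
For a stick of length $\ell$, the squared position errors of its two ends sum to at least $\ell^2\|\hat u-F\|^2/2$. Lower bounds on $\Err_L$ therefore also bound the usual loss on positions. Constants $c,C>0$ may depend on the system, the motion, $K$ and $L$, but not on $\Lambda$ or on the predictor.

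\subsection{Expressivity at a Given Depth}

We first state what $L$ layers can achieve.

\begin{theorem}\label{th:upper}
Let $F_t$ be a motion on $U$, and let $K\subset U$ be compact and invariant.
\begin{enumerate}
\item[(a)] If $F$ is locally Lipschitz and $L\ge3$, then $\Err_L(\Lambda)\le C\Lambda^{-L}$ for all large $\Lambda$.
\item[(b)] On $K$, the map $F$ is a uniform limit of depth-$D$ predictors, and it is itself a depth-$(D+1)$ predictor.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, confines the error to a neighbourhood of width $1/\Lambda$ of a set of codimension $L$. Neither the exponent nor the depth $D$ can be improved.

\begin{theorem}\label{th:lower}
There are a smooth motion on the full-rank states and a compact invariant set $K$ such that, for every $L$ with $3\le L<D$:
\begin{enumerate}
\item[(a)] $\Err_L(\Lambda)\ge c\Lambda^{-L}$ for all large $\Lambda$;
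\item[(b)] every depth-$L$ predictor satisfies $\angle(\hat u(x),F(x))\ge80^\circ$ at some $x\in K$.
\end{enumerate}
The same holds for all motions uniformly close enough to this one.
\end{theorem}

The hard motion is easy to picture. The stick makes $L$ half turns, from pole to pole, each along a meridian chosen by the input. These paths form a torus that is homologically nontrivial in the space of paths on $S^2$. We show that the controls which end in a suitable hemisphere carry no homology in degree $L$, although they have $2L$ parameters. The details are in Appendix~\ref{app:lower}. Since a predictor can be padded with zero controls, the two theorems give the exact depth.

\begin{corollary}\label{cor:depth}
Depth-$L$ predictors approximate the target of every motion, uniformly on compact sets of full-rank states, if and only if $L\ge 6p+10s+14h-6$.
\end{corollary}

There is no such effect in the plane. The total angle turned during a planar motion is a continuous function of the input, so one layer suffices.

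\section{Constrained N-Body with Coulomb Forces}

The motion in Theorem~\ref{th:lower} is designed to be hard. We now turn to the force law for which GMN was introduced. Give every particle unit mass and unit positive charge, so that the potential is $\sum_{i<j}\|x_i-x_j\|^{-1}$, and impose the sticks and hinges as ideal constraints. Conservation of energy excludes collisions, so the flow is smooth and exists for all time. Let $U$ be the set of collision-free full-rank states. For a horizon $T>0$, the \emph{Coulomb motion} $F_t(x)$ is the direction of a chosen stick at time $tT$.

\begin{theorem}\label{th:coulomb}
Let $p\ge3$, $s\ge1$ and $h\ge0$, with arbitrary lengths and arbitrary $T>0$. There is a compact invariant set $K\subset U$ on which the Coulomb motion satisfies
\[
c\,\Lambda^{-L}\le\Err_L(\Lambda)\le C\,\Lambda^{-L}\qquad\text{for all $3\le L\le p$ and all large $\Lambda$.}
\]
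Every predictor of depth at most $p$ is wrong by at least $80^\circ$ at some point of $K$.
\end{theorem}

In the proof (Appendix~\ref{app:coulomb}), each isolated particle flies past one end of the stick and kicks it onto a new meridian. For the systems $(p,1,0)$, the depth needed for uniform approximation of the Coulomb motion is thus between $p+1$ and $6p+4$. Table~\ref{tab} evaluates the bounds on systems used by \citet{huang2022}, whose models have four layers.

\begin{table}[ht]
\centering\small
\caption{Depth needed for uniform approximation on compact sets of full-rank states.}\label{tab}
\begin{tabular}{lccccccc}
\toprule
$p,s,h$ & 1,2,0 & 2,0,1 & 3,2,1 & 0,10,0 & 5,3,3 & 4,8,0 & 8,6,0\\
\midrule
All motions (exact) & 20 & 20 & 46 & 94 & 96 & 98 & 102\\
Coulomb motion (lower bound) & -- & -- & 4 & -- & 6 & 5 & 9\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Other generalized coordinates.} Changing the forward kinematics does not remove the difficulty.

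\begin{corollary}\label{cor:any}
In Theorem~\ref{th:coulomb}, let $3\le k\le p$ and let $\mathrm{FK}:S^2\times\R^k\to S^2$ be continuous. Every equivariant map $\hat u(x)=\mathrm{FK}(u(x),\theta(x))$ with $\theta:K\to\R^k$ continuous is wrong by at least $80^\circ$ somewhere on $K$. If $\hat u$ is $\Lambda$-Lipschitz and $\Lambda$ is large, its integrated squared error is at least $c\Lambda^{-k}$.
\end{corollary}

This covers Euler angles. With $k=3L$ it also covers variants of GMN that allow spin about the stick.

\textbf{Learnable forward kinematics.} The variant GMN-L of \citet{huang2022} does not preserve lengths, so the bounds do not apply to it. Nor do they apply to predicting a vector $v$ and returning $v/\|v\|$, which is undefined at $v=0$. The bounds are the cost of a continuous kinematics that gives a valid output for \emph{every} value of its coordinates.

\textbf{Scope.} The lower bounds hold for GMNs of any width. The upper bounds assume an unrestricted force module, and $\Lambda$ bounds the input--output map, not the individual layers. We do not determine the exact exponents for $L=1,2$. The set $K$ in Theorem~\ref{th:coulomb} contains fast particles. Its lower bound passes to every input distribution with a positive continuous density, but we have not estimated $c$, and we do not claim that it explains the errors measured on existing datasets.

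\section{Conclusion}

We have determined what exact length constraints cost in Graph Mechanics Networks. From three layers on, each kinematic layer improves the worst-case mean squared error by one power of the Lipschitz constant. Universality begins when the depth reaches the dimension of the reduced phase space. The same error law holds for Coulomb forces up to a depth equal to the number of isolated particles, so no fixed depth serves systems of all sizes.

\appendix

\section{The proof of Theorem~\ref{th:upper}}\label{app:upper}

A \emph{$k$-chain} from $a$ to $b$ is a sequence $a=u^0,u^1,\dots,u^k=b$ in $S^2$ with $u^l\ne-u^{l-1}$ for all $l$. The shortest rotation between two non-antipodal points depends smoothly and equivariantly on them. So a continuous equivariant family of $L$-chains starting at $u$ defines a depth-$L$ predictor.

Let $C_k(a,b)$ be the space of $k$-chains and $\Omega(a,b)$ the space of paths from $a$ to $b$. Let $\gamma:C_k(a,b)\to\Omega(a,b)$ join consecutive points by short arcs, each taking time $1/k$. We need two lemmas.

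\begin{lemma}\label{lem:chain}
The spaces $C_k(a,b)$ form a fibre bundle over the pairs with $b\ne(-1)^ka$. If $b\ne\pm a$, then $\gamma$ is $(k-1)$-connected: it is bijective on $\pi_i$ for $i<k-1$ and surjective for $i=k-1$.
\end{lemma}

\begin{proof}
In the variables $q^l=(-1)^lu^l$, a chain is a sequence whose consecutive terms differ. The M\"obius group acts on such sequences, and it acts transitively on the pairs $q^0\ne q^k$. An equivariant map onto a homogeneous space of a Lie group is a fibre bundle. This proves the first claim.

Let $b\ne\pm a$, and let $\Omega^{<}$ be the space of piecewise smooth paths with $\int_0^1\|\dot c\|^2<k^2\pi^2$. All geodesics from $a$ to $b$ are nondegenerate. None has length $k\pi$, and each longer one has at least $k$ conjugate points, hence index at least $k$. By Morse theory \citep[\S\S15--17]{milnor1963}, $\Omega(a,b)$ is obtained up to homotopy by attaching cells of dimension at least $k$ to $\Omega^<$. So the inclusion of $\Omega^<$ is $(k-1)$-connected.

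The map $\gamma$ takes values in $\Omega^<$. Conversely, cut $c\in\Omega^<$ into $k$ pieces on which $\|\dot c\|^2+k^2\pi^2$ has equal integrals. Each integral is less than $2k\pi^2$ and the integrand is at least $2k\pi\|\dot c\|$, so each piece is shorter than $\pi$. The cut points form a chain $\kappa(c)$ that depends continuously on $c$.

Straightening the pieces and reparametrizing shows that $\gamma\kappa$ is homotopic to the inclusion $\Omega^<\to\Omega(a,b)$. This gives the surjectivity. Also $\kappa\gamma$ is homotopic to the identity: a chain and its image lie on one broken geodesic, at arclength positions with gaps less than $\pi$, and we interpolate these positions linearly. Hence $\gamma:C_k(a,b)\to\Omega^<$ is injective on homotopy groups, which gives the injectivity.
\end{proof}

\textbf{Passing to the quotient.} Let $Y=U/O(3)$, a smooth $D$-manifold, and write $K$ also for its image in $Y$. Equivariant maps to $\R^3$ are the sections of a Euclidean vector bundle over $Y$. Choose a Riemannian metric on $Y$ and a metric connection for which $u$ is parallel. For nearby points $y,y'$, let $\tau_{y\to y'}$ be parallel transport along the short geodesic. It is smooth in $(y,y')$, preserves $u$, and takes chains to chains.

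Assume $3\le L\le D$ and put $u_*=(-1)^Lu$. Fix a relatively compact open set $O\supset K$, and a number $\delta>0$ that is small in terms of $L$. Take a smooth triangulation of $Y$ and its dual cell decomposition. Only finitely many simplices and cells near $\overline O$ will be used. Make them so small that $\angle(\tau_{y\to y'}F(y),F(y'))<\delta$ whenever $y$ and $y'$ lie in one of them.

Let $\Sigma$ be the $(D-L)$-skeleton and $\Sigma^*$ the dual $(L-1)$-skeleton. The letter $\sigma$ always denotes a simplex of dimension $D-L+1$. Its barycentre $b_\sigma$ is the centre of an $(L-1)$-cell of $\Sigma^*$. A \emph{slit} $R_\sigma$ is a closed quarter of a great circle that starts at $u_*$, in the sphere over $b_\sigma$.

\begin{lemma}\label{lem:slit}
For any choice of slits, there is a locally Lipschitz family $\mathcal C(b,v)$ of $L$-chains from $u(b)$ to $v$ on
\[
W=\big\{(b,v): b\in\Sigma^*,\ \angle(v,F(b))<\tfrac1{10}\big\}\setminus\bigcup_\sigma\,\{b_\sigma\}\times R_\sigma .
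\]
\end{lemma}

\begin{proof}
Identify each dual cell with a unit ball, and trivialize the bundle over it by transport to its centre. Then $u$ is constant on the cell. All endpoints below lie in one small cap, and we identify their path spaces by appending short arcs.

\emph{Step 1.} For $0\le k\le L-2$ we construct $(k+1)$-chains over the dual $k$-skeleton with two properties. Their endpoints are within $(2k+1)\delta$ of $F$. Their paths, continued by the short arc to $F$, are homotopic to the motion, as families of paths from $u$ to $F$.

At a vertex, choose $u^1\ne-u$ near $F$; the path space is connected. For $k\ge1$, lengthen the existing chains by repeating the last point. On a $k$-cell, choose $v\ne\pm u$ within $\delta$ of the central value of $F$. On the shell $\frac12\le\|b\|\le1$, keep $u^1,\dots,u^k$ constant along rays, and move $u^{k+1}$ along the short arc from $u^k$ to $v$. The inner sphere now maps to $C_{k+1}(u,v)$. The homotopy given on the boundary and the motion on the cell extend the associated paths over the inner ball. By Lemma~\ref{lem:chain}, $\gamma$ is $k$-connected, so this extension is homotopic, relative to the inner sphere, to one given by chains. Both properties are preserved.

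\emph{Step 2.} Over the dual $(L-2)$-skeleton, define $\mathcal C(b,v)$ by appending $v$ to the $(L-1)$-chain $c(b)$ of Step~1. Consider the cell with centre $b_\sigma$. Let $Q$ be the open cap of radius $\frac15$ about $F(b_\sigma)$, and put $\rho(v)=\dist(v,R_\sigma)/4<1$. A point of $W$ with $\|b\|\ge\rho(v)$ has $b\ne0$, and there we append $v$ to $c(b/\|b\|)$.

It remains to fill in the region $\|b\|\le\rho(v)$, $v\in Q\setminus R_\sigma$, which is homeomorphic to $B^{L-1}\times(Q\setminus R_\sigma)$. The slit is longer than the diameter of $Q$, so each component $Q'$ of $Q\setminus R_\sigma$ is an open disc. Choose $v_0\in Q'\setminus\{\pm u\}$. As in Step~1, the chains on $S^{L-2}\times\{v_0\}$ extend over $B^{L-1}\times\{v_0\}$. The product $B^{L-1}\times Q'$ deformation retracts onto $(S^{L-2}\times Q')\cup(B^{L-1}\times\{v_0\})$. Since $u_*\notin Q'$, the chains form a bundle over $Q'$, and so they extend over the product.

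This gives a continuous family on $W$. Being a chain is an open condition, so a partition of unity lets us replace the intermediate points by locally Lipschitz ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}(a) for $L\le D$]
On the barycentric subdivision, let $\lambda$ be the piecewise affine function equal to $0$ on $\Sigma$ and $1$ on $\Sigma^*$. For $y\notin\Sigma$, let $r(y)\in\Sigma^*$ be obtained by discarding the barycentric coordinates that belong to $\Sigma$ and dividing the others by $\lambda(y)$. In each top simplex, $\lambda$ is a sum of exactly $L$ coordinates. Therefore
\begin{equation}\label{eq:join}
\operatorname{vol}\{\lambda\le2\epsilon\}\le C\epsilon^L,\qquad \|\nabla r\|\le C/\lambda,\qquad r^{-1}(b_\sigma)=\operatorname{int}\sigma .
\end{equation}

\emph{Choosing the slits.} Call $\sigma$ \emph{critical} if $\angle(F(b_\sigma),u_*)\le2\delta$. If $\sigma$ is not critical, let $R_\sigma$ point away from $F(b_\sigma)$, so that it misses the $2\delta$-cap about $F(b_\sigma)$.

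Near a critical $\sigma$, transport $F$ to $b_\sigma$ and project centrally onto the tangent plane at $u_*$. This gives a Lipschitz map $\phi$ to $\R^2$ with $\|\phi\|=O(\delta)$. Great circles become lines, and slits become rays from $0$. Push the volume of $\sigma\cap\{\phi\ne0\}$ forward to the circle by $\phi/\|\phi\|$. A finite measure on the circle has finite upper density at almost every point. Hence, for almost every unit vector $n$,
\begin{equation}\label{eq:density}
\operatorname{vol}_\sigma\{y\in\sigma:\ \phi(y)\ne0,\ \angle(\phi(y),-n)\le\alpha\}\le C\alpha\qquad\text{for all }\alpha>0 .
\end{equation}
Fix such an $n$, and let $R_\sigma$ be the ray $\{-an:a\ge0\}$.

Fix $\mathcal C$ from Lemma~\ref{lem:slit}. Fix also a Lipschitz unit section $F'$ over $\Sigma^*$, within $O(\delta)$ of $F$, whose value at $b_\sigma$ is $\delta n$ if $\sigma$ is critical and $F(b_\sigma)$ otherwise. The chains $\mathcal C(b,F'(b))$ have Lipschitz controls $\omega^l(b)$. None of these choices depends on the small number $\epsilon$ used below.

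\emph{Moving $F$ off the slits.} For each critical $\sigma$, put $S=\{z\in\sigma:\lambda(z)\ge\epsilon,\ \phi(z)\in R_\sigma\}$ and
\[
\chi(y)=\max_{z\in S}\Big(\|\phi(z)\|+\epsilon^L-\frac A\epsilon\dist(y,z)\Big)_+,
\]
with $\chi=0$ if $S$ is empty. Replace $\phi$ by $\phi+\chi n$, and call the resulting section $\tilde F$. The set $\sigma\cap\{\lambda\ge\epsilon\}$ has distance at least $c\epsilon$ from $\Sigma$ and from every other $(D-L+1)$-simplex. For a large constant $A$, the modifications therefore have disjoint supports, each missing $\Sigma$ and those other simplices. The section $\tilde F$ is $(C/\epsilon)$-Lipschitz and within $O(\delta)$ of $F$.

On $\sigma\cap\{\lambda\ge\epsilon\}$, the new map misses the slit. Indeed, on $S$ we have $\chi>\|\phi\|$, and adding a nonnegative multiple of $n$ to a point off the slit leaves it off the slit.

Suppose $\chi(y)>\epsilon^L$. Then $\dist(y,z)<\epsilon\|\phi(z)\|/A$ for some $z\in S$. Write $y=(y',\nu)\in\sigma\times\R^{L-1}$ in tubular coordinates. We have $\|\nu\|\le C\epsilon$ and $\|\phi(y')-\phi(z)\|\le C\epsilon\|\phi(z)\|$. So $\phi(y')\ne0$ and $\angle(\phi(y'),-n)\le C\epsilon$. By Eq.~\ref{eq:density}, these points $y$ have volume at most $C\epsilon\cdot\epsilon^{L-1}$. Thus
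\begin{equation}\label{eq:push}
\int_O\angle(\tilde F,F)^2\le C\epsilon^L .
\end{equation}

\emph{The predictor.} Where $\lambda\le\epsilon$, use the controls $(\lambda(y)/\epsilon)\,\tau_{r(y)\to y}\,\omega^l(r(y))$, extended by $0$ on $\Sigma$. They are $(C/\epsilon)$-Lipschitz by Eq.~\ref{eq:join}.

Where $\lambda\ge\epsilon$, let $\hat u(y)$ be the point at fraction $\min(1,\lambda(y)/\epsilon-1)$ of the short arc from $\tau_{r(y)\to y}F'(r(y))$ to $\tilde F(y)$. This is $(C/\epsilon)$-Lipschitz and within $O(\delta)$ of $F$. We claim that $(r(y),\tau_{y\to r(y)}\hat u(y))\in W$. By Eq.~\ref{eq:join}, we need only check points $y\in\sigma$. If $\sigma$ is not critical, the arc stays in the $\delta$-cap about $F(b_\sigma)$. If $\sigma$ is critical, the arc misses the slit because the slit plane is star-shaped about $\delta n$. So
\begin{equation}\label{eq:lift}
\tau_{r(y)\to y}\ \mathcal C\big(r(y),\,\tau_{y\to r(y)}\hat u(y)\big)
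\end{equation}
is a continuous family of $L$-chains ending at $\hat u(y)$. Its controls agree with the previous ones on $\{\lambda=\epsilon\}$.

We have obtained a depth-$L$ predictor on a neighbourhood of $K$, which is $(C/\epsilon)$-Lipschitz on $K$ as a map of states. It equals $\tilde F$ on $\{\lambda\ge2\epsilon\}$. By Eqs.~\ref{eq:join} and~\ref{eq:push}, its error is at most $C\epsilon^L$. Take $\epsilon=C/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}(b), and of (a) for $L>D$]
Let $L=D$, so that $\Sigma$ consists of vertices and each $\sigma$ is an edge. A small perturbation of $F$ is still the target of a motion. We may therefore assume that $F$ is smooth and that $F\ne u_*$ at the vertices. Choose the slits as above, and so that they also miss the values of $\phi$ at the ends of each edge. For small $\epsilon$, every point of a critical edge that is mapped into the slit has $\lambda\ge\epsilon$. Then $\tilde F$ misses the slits on whole edges. So Eq.~\ref{eq:lift}, with $\tilde F$ in place of $\hat u$, gives $D$-chains ending at $\tilde F$ on $\overline O\setminus\Sigma$. It remains to move the vertices out of $K$.

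We may assume that no vertex lies on $\partial O$. Remove small disjoint open balls around the vertices in $O$, on whose closures $\tilde F\ne u_*$. Choose a smooth section $G$ that is transverse to $u_*$ and very close to $\tilde F$. Changing the last point of each chain gives chains ending at $G$ outside the balls. The set $Z=\{G=u_*\}$ has codimension two and misses the closed balls.

The manifold $Y$ has no compact component. Such a component would also be a component of the quotient of all full-rank states, and scaling nonzero velocities shows that those are unbounded. So each component of $O$ has points outside $K$, and it stays connected when $Z$ is removed. Hence there is a compactly supported isotopy $g_t$ of $O\setminus Z$, with $g_0=\mathrm{id}$, such that $g_1$ moves all the balls off $K$. Extend it by the identity on $Z$.

For $y\in K$ we have a chain at $g_1^{-1}(y)$, and we carry it to $y$ along the path $t\mapsto g_{1-t}^{-1}(y)$. This path lies in $O\setminus Z$ if $y\notin Z$, and it is constant for $y$ near $Z$. Over $O\setminus Z$, the chains from $u$ to $G$ form a bundle by Lemma~\ref{lem:chain}. A bundle over a metric space has a continuous path lifting that keeps constant paths constant \citep{hurewicz1955}. We obtain continuous $D$-chains from $u$ to $G$ over all of $K$. Since $\angle(G,F)=O(\delta)$ and $\delta$ is arbitrary, the first claim of (b) follows.

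Appending $F$ to these chains shows that $F$ is a depth-$(D+1)$ predictor. In particular, if $F$ is locally Lipschitz and $L>D$, then $\Err_L(\Lambda)=0$ for large $\Lambda$.
\end{proof}

\section{The proof of Theorem~\ref{th:lower}}\label{app:lower}

All homology has rational coefficients, and $H_c^*$ denotes cohomology with compact supports. Fix perpendicular unit vectors $e$ and $m$. Let $S_+=\{v\in S^2:v\cdot m>0\}$ and $X_e=\{x\in X:u(x)=e\}$. On $X_e$, Eq.~\ref{eq:pred} reads $\hat u=\Phi_L(\omega^1,\dots,\omega^L)$. Here $\Phi_L:\R^{2L}\to S^2$ is the endpoint map of the broken geodesics that start at $e$ and have $L$ arcs of arbitrary lengths.

\begin{lemma}\label{lem:vanish}
$H_L(\Phi_L^{-1}(S_+))=0$ for every $L\ge1$.
\end{lemma}

\begin{proof}
Put $M_L(b)=\Phi_L^{-1}(b)$. We first prove by induction that
\begin{equation}\label{eq:van}
H_c^i(M_L(b))=0\qquad\text{for all }b\in S^2\text{ and }i\le L-2 .
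\end{equation}
For $L=1$ there is nothing to prove. Let $L\ge2$ and $i\le L-2$. Reversing the last arc gives
\[
M_L(b)\cong\{(\omega,v)\in\R^{2L-2}\times T_bS^2:\ \Phi_{L-1}(\omega)=\exp_bv\}.
\]
For $j\ge0$, let $A_j$ be the part with $j\pi\le\|v\|<(j+1)\pi$. Put $b_j=(-1)^jb$ and $O_j=\R^{2L-2}\setminus M_{L-1}(-b_j)$. The projection $A_j\to O_j$ is proper and onto. For $j=0$ it is a homeomorphism. For $j\ge1$ its fibres are points, except over $M_{L-1}(b_j)$, where it is a product with a circle. The sequence of a closed subset and, for $j\ge1$, the Leray spectral sequence give exact sequences
\[
H_c^{i-1}(M_{L-1}(-b_j))\to H_c^i(O_j)\to H_c^i(\R^{2L-2}),\qquad
H_c^i(O_j)\to H_c^i(A_j)\to H_c^{i-1}(M_{L-1}(b_j)).
\]
The groups involving $M_{L-1}$ vanish by induction, and $H_c^i(\R^{2L-2})=0$. Hence $H_c^i(A_j)=0$ for all $j$. The open subsets $\{\|v\|<j\pi\}$ exhaust $M_L(b)$, and their successive differences are the $A_j$. So $H_c^i$ vanishes on each of them, and Eq.~\ref{eq:van} follows by taking the direct limit.

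For $b\in S_+$, the linear map that fixes the plane $m^\perp$ and sends $m$ to $b$ is invertible. Followed by normalization, it fixes $e$ and takes great-circle arcs of any length to great-circle arcs, continuously in all the data. These maps give a homeomorphism $S_+\times M_L(m)\cong\Phi_L^{-1}(S_+)$. The latter set is open in $\R^{2L}$, so Poincar\'e duality gives
\[
H_L(\Phi_L^{-1}(S_+))\cong H_c^L(S_+\times M_L(m))\cong H_c^{L-2}(M_L(m))=0.\qedhere
\]
\end{proof}

\textbf{The meridian torus.} Let $\T^k$ be the $k$-th power of the unit circle in $e^\perp$, and put $t_j=(j/(k+1))^2$. For $\xi\in\T^k$, define a path $\mu_\xi$ as follows. On $[t_{j-1},t_j]$, for $1\le j\le k$, it runs at constant speed along the meridian from $(-1)^{j-1}e$ through $\xi_j$ to $(-1)^je$. On $[t_k,1]$ it runs at constant speed along the quarter circle to $m$. The speeds of the successive pieces strictly decrease.

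We use two classical facts. First, the Pontryagin ring $H_*(\Omega S^2)$ is polynomial on a generator $\alpha$ of degree one \citep{bott1953}. Inserting a fixed meridian and its reverse at each visit to $-e$ writes $\mu$ as a product of $k$ circles of loops, followed by a fixed path. Each circle sweeps out $S^2$ with degree $\pm1$, so
\begin{equation}\label{eq:bs}
\mu_*[\T^k]=\pm\alpha^k\ne0 .
\end{equation}
Second, $\Omega S^2\simeq S^1\times\Omega S^3$, and $H^*(\Omega S^3;\Q)$ is polynomial on a class of degree two. So the ring $H^*(\Omega S^2;\Q)$ is generated in degrees one and two.

Say that a motion \emph{contains $k$ half turns} if the following holds. In some smooth chart of $X_e\cap U$ there are a compact convex set $K_0$ and a continuous map $\iota:\T^k\to\operatorname{int}K_0$ with
\[
\angle\big(F_t(\iota(\xi)),\mu_\xi(t)\big)<10^\circ\qquad\text{for all }\xi\text{ and }t .
\]
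This condition is open in $\iota$ and in the motion. In particular we may take $\iota$ smooth.

\begin{lemma}\label{lem:witness}
Let a motion contain $k\ge3$ half turns, and let $K\supset K_0$ be compact and invariant. Let $\hat u:K\to S^2$ be equivariant. Suppose that $\hat u=\Phi\circ\theta$ on $K_0$, where $\theta:K_0\to\R^a$ and $\Phi:\R^a\to S^2$ are continuous and $H_k(\Phi^{-1}(S_+))=0$. Then $\angle(\hat u,F)\ge80^\circ$ somewhere. If $\hat u$ is $\Lambda$-Lipschitz and $\Lambda$ is large, then $\int_K\angle(\hat u,F)^2\ge c\Lambda^{-k}$.
\end{lemma}

\begin{proof}
Let $P$ be $\T^k$ with a cone attached along its $2$-skeleton. Since $k\ge3$, it has dimension $k$. By convexity, $\iota$ extends to a Lipschitz map $P\to\operatorname{int}K_0$. Choose $z_0>0$ such that, for $\|z\|\le z_0$, the translate $\iota_z=\iota+z$ still maps into $\operatorname{int}K_0$ and satisfies the $10^\circ$ condition. We claim that the error is at least $80^\circ$ somewhere on each set $\iota_z(P)$.

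Suppose not. Then $\hat u(\iota_z(\T^k))\subset S_+$. For $y\in P$ and $x=\iota_z(y)$, define two paths from $e$ to $\hat u(x)$. The path $c_1(y)$ follows $F_t(x)$ and then the short arc to $\hat u(x)$. The path $c_2(y)$ follows a fixed path to $\Phi(0)$ and then $t\mapsto\Phi(t\theta(x))$. Both are lifts of $\hat u\circ\iota_z$ to the path fibration of $S^2$. The cone is contractible and the fibre is connected, so over the cone they are homotopic through lifts.

On $\T^k$, both take values in the space $\Omega_+\simeq\Omega S^2$ of paths from $e$ to $S_+$, and they are homotopic in $\Omega_+$ on the $2$-skeleton. Restriction to the $2$-skeleton is injective on $H^1$ and $H^2$. So $c_1^*$ and $c_2^*$ agree on the generators of $H^*(\Omega_+)$, hence in degree $k$. Now $c_1|_{\T^k}$ is homotopic to $\mu$, so $c_1^*\ne0$ in degree $k$ by Eq.~\ref{eq:bs}. But $c_2|_{\T^k}$ factors through $\Phi^{-1}(S_+)$, so $c_2^*=0$ in degree $k$. This contradiction proves the claim.

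Let $B$ be the set of points of $\bigcup_{\|z\|\le z_0}\iota_z(P)$ where the error is at least $80^\circ$, and let $B_\rho$ be its $\rho$-neighbourhood in the chart. By the claim, the ball $\{\|z\|\le z_0\}$ lies in $B-\iota(P)$. The set $\iota(P)$ is covered by $C\rho^{-k}$ balls of radius $\rho$. So $C\rho^{-k}$ translates of $B_\rho$ cover a fixed ball, and $\operatorname{vol}B_\rho\ge c\rho^k$.

Take $\rho=c/\Lambda$. For large $\Lambda$ we have $B_\rho\subset K_0$, and the Lipschitz bound and the uniform continuity of $F$ give an error of at least $40^\circ$ on $B_\rho$. Thus the integral over $K_0$ is at least $c\Lambda^{-k}$. The error is $O(3)$-invariant, so integrating over the direction $u\in S^2$ gives the bound on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $3\le L<D$. Take a closed ball $K_0$ of full-rank states in a chart of $X_e$. In its interior choose a small closed $D$-dimensional disc that projects diffeomorphically into the quotient by $O(3)$. The torus $\T^L$ embeds in $\R^{L+1}$, hence in the interior of this disc.

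The space of paths starting at $e$ is contractible. So $\mu$ extends from the torus to the disc, with constant paths near the boundary. Extend it equivariantly to the orbit of the disc, and by $F_t=u$ elsewhere. The resulting motion contains $L$ half turns. Do this for all $L$ at once, using discs with disjoint orbits, and take a smooth equivariant approximation. Let $K$ be the union of the orbits of the sets $K_0$. Lemmas~\ref{lem:vanish} and~\ref{lem:witness} give (a) and (b), for this motion and for all nearby ones.
\end{proof}

\section{The proof of Theorem~\ref{th:coulomb}}\label{app:coulomb}

Write $q=(x_i)_i$ for the positions. Under external forces $f$, the constrained Coulomb system obeys
\begin{equation}\label{eq:newton}
\ddot q=\Pi(q)f+G(q,\dot q).
\end{equation}
Here $\Pi(q)$ is the orthogonal projection onto the tangent space of the constraints, and $G$ is smooth away from collisions. Let $x_+$ and $x_-$ be the ends of the chosen stick, so that $u=(x_+-x_-)/\ell$. A \emph{kick} $J\in\R^3$ is an impulse applied to $x_+$. It changes $\dot q$ by $\Pi(q)J$, and it changes $\dot u$ by the component of $J/\ell$ perpendicular to $u$. A fast particle can imitate a kick.

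\begin{lemma}\label{lem:kick}
Consider trajectories on $[0,T]$ with finitely many kicks at fixed times. Let the collision-free initial states and the kicks depend continuously on $\xi\in\T^k$. Let the first kick be $J(\xi)\ne0$, at time $t_*\in(0,T)$. Let $w$ be a unit vector perpendicular to every $J(\xi)$, and suppose that the line $x_+(t_*)+\R w$ never contains another particle at time $t_*$. Remove this kick, and add a particle of unit mass and charge with
\[
z(0)=x_+(t_*)-\beta/V-Vt_*w,\qquad \dot z(0)=Vw,\qquad \beta=2J/\|J\|^2 .
\]
As $V\to\infty$, the positions of the old particles converge to their original values, and $z(t)-V(t-t_*)w$ stays bounded, uniformly in $\xi$ and $t$.
\end{lemma}

\begin{proof}
Constants in this proof are independent of $\xi$ and $V$. Write $\bar x_i$ for the original trajectories, and put
\[
\bar z(t)=z(0)+Vtw,\qquad d(t)=\bar x_+(t_*)-\bar z(t)=\beta/V-V(t-t_*)w,\qquad \rho=\|d\| .
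\]
Then $\rho$ is comparable to $V^{-1}+V|t-t_*|$, and
\begin{equation}\label{eq:impulse}
\int_\R\rho^{-2}\,dt\le C,\qquad \int_\R\frac{d}{\|d\|^3}\,dt=\frac{2\beta}{\|\beta\|^2}=J .
\end{equation}
The original velocities are bounded. With the hypothesis on the line, this gives, for large $V$,
\begin{equation}\label{eq:sep}
\|\bar x_+-\bar z-d\|\le C\rho/V,\qquad \|\bar x_i-\bar z\|\ge c\,(1+V|t-t_*|)\quad(i\ne+).
\end{equation}
In particular, $\|\bar x_i-\bar z\|\ge2c_0\rho$ for all $i$ and some $c_0>0$.

Consider the maximal initial time interval on which the new trajectories satisfy $\|x_i-z\|\ge c_0\rho$ for all $i$. On it, the forces $f$ exerted by the new particle are at most $C\rho^{-2}$, hence bounded in $L^1$. So $\|\dot z-Vw\|\le C$. The energy $E$ of the old particles is a sum of nonnegative terms. It satisfies $|\dot E|\le\sqrt{2E}\,\|f\|$, and each remaining kick changes $\sqrt E$ by a bounded amount. The old particles therefore stay in a fixed compact set of collision-free states, on which $G$ is Lipschitz.

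For $t<t_*$, Gr\"onwall's inequality bounds all velocity deviations from $(\bar x_i,\bar z)$ by
\[
C\int_0^t\rho^{-2}\le\frac{C}{1+V^2(t_*-t)} .
\]
For $t\ge t_*$ they are bounded by $C$. Integrating, all position deviations are at most
\begin{equation}\label{eq:dev}
C\big(V^{-2}\log V+(t-t_*)_+\big)\le C\rho\,V^{-1}\log V .
\end{equation}
For large $V$ this keeps $\|x_i-z\|\ge\frac32c_0\rho$, so the interval is all of $[0,T]$.

By Eqs.~\ref{eq:impulse}--\ref{eq:dev}, the force on $x_+$ differs from $d/\|d\|^3$ by $o(1)$ in $L^1$, and the forces on the other particles are $o(1)$ in $L^1$. Outside the window $|t-t_*|\le1/V$, the whole forcing is $o(1)$ in $L^1$. Across the window, $q$ changes by $o(1)$, and by Eqs.~\ref{eq:newton} and~\ref{eq:impulse}, $\dot q$ changes by $\Pi(\bar q(t_*))J+o(1)$. The later kicks are Lipschitz maps of the state. Gr\"onwall's inequality on both sides of the window now gives the convergence. The bound on $z$ follows from $\|\dot z-Vw\|\le C$.
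\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coulomb} and Corollary~\ref{cor:any}]
We show that the Coulomb motion contains $k$ half turns whenever $3\le k\le p$. Choose pairwise non-parallel unit vectors $w_0,\dots,w_k$, none parallel or perpendicular to $e$, with $w_1,w_2,w_3$ linearly independent.

\emph{A stick with kicks.} The direction of an isolated stick moves along a great circle at constant speed, since the repulsion of its ends acts along the stick. Start it with its centre at rest at the origin, and with the initial direction and velocity of the path $t\mapsto\mu_\xi(t/T)$. Let $\Delta_j(\xi)\in e^\perp$ be the jump in the velocity of this path at time $t_jT$, for $1\le j\le k$. It is nonzero because the successive speeds differ. At that time apply the kick
\[
J_j=\ell\Big(\Delta_j-\frac{w_j\cdot\Delta_j}{w_j\cdot e}\,e\Big).
\]
Then $J_j\ne0$, $J_j\perp w_j$, and the stick follows $\mu_\xi$ exactly. At time $t_jT$, the line through $x_+$ in direction $w_j$ misses $x_-$.

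\emph{The other objects.} Put the other sticks, the hinges and $p-k$ isolated particles at rest in a fixed collision-free configuration, translated by $Rw_0$. The energy is bounded uniformly in $R$, so they stay at $Rw_0+O(1)$. For large $R$ they perturb the stick as little as we wish, and they miss all $k$ lines.

\emph{Replacing the kicks.} Apply Lemma~\ref{lem:kick} to $J_1,\dots,J_k$ in this order, choosing each speed $V_j$ large after the earlier ones are fixed. At a later kick time $t_iT$, the $j$-th new particle is at $V_j(t_i-t_j)Tw_j+O(1)$. It misses the $i$-th line, because $w_i$ and $w_j$ are not parallel. The other conditions on the lines hold with a positive margin, so they persist by uniform convergence. After $k$ steps no kick remains. We have a continuous family $\iota(\xi)\in X_e$ of states of the system $(p,s,h)$, whose Coulomb trajectories keep the stick within $10^\circ$ of $\mu_\xi$.

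\emph{The convex set.} As coordinates on $X_e$, use the velocity of the centre of the stick, the vector $\dot u\in e^\perp$, the positions of the new particles relative to that centre, their velocities, and a chart for the other objects. Along $\iota$, only $\dot u$ and the positions of the new particles vary. The $j$-th of these positions lies in a ball about $-V_jt_jTw_j$ whose radius is bounded independently of $V_j$. For large speeds, these balls miss each other and all other particles. So the convex hull of $\iota(\T^k)$ is collision-free. Its states have full rank, since they include the velocities $V_1w_1$, $V_2w_2$ and $V_3w_3$. A small compact convex neighbourhood of the hull serves as $K_0$.

Let $K$ be the union of the orbits of these sets $K_0$ for $3\le k\le p$. Lemmas~\ref{lem:vanish} and~\ref{lem:witness} with $k=L$ give the lower bound and the $80^\circ$ error. Smaller depths inherit this error by padding with zero controls. Theorem~\ref{th:upper}(a) gives the upper bound, since the flow is smooth.

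For Corollary~\ref{cor:any}, apply Lemma~\ref{lem:witness} with $\Phi=\mathrm{FK}(e,\cdot)$. Its hypothesis holds because an open subset of $\R^k$ has no homology in degree $k$.
\end{proof}

\end{document}
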